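\documentclass[preprint]{elsarticle}
\RequirePackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{Maximum likelihood drift estimator in the homogeneous model with
recurrent Gaussian noise is always strongly consistent, at a universal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $dX_t=\theta a(X_t)dt+dG_t$ in $\R^d$, where $G$ is a
nondeterministic Gaussian process with stationary increments. If $G$ is
recurrent, the standard maximum likelihood estimator of $\theta$ is strongly
consistent for every nonzero Borel drift for which it is defined, and its
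relative error obeys an asymptotic bound that depends on the noise alone. For
fractional Brownian motion this holds exactly when $Hd\le1$. The observed
information is then asymptotically at least $2\theta^{-2}(1-Hd)\log t$ if
$Hd<1$, and at least $2\theta^{-2}\log\log t$ if $Hd=1$. The order $\log t$ is
attained for every $H$, and both constants are attained for Brownian noise.
\end{abstract}

\begin{keyword}
Gaussian noise with stationary increments\sep fractional Brownian motion\sep
drift parameter\sep strong consistency\sep Fisher information\sep recurrence

\MSC[2020] 62F12 \sep 62M09 \sep 60G15 \sep 60G22 \sep 60H10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Likelihood estimation of a drift from a continuous record is classical for
diffusions \cite{LS} and has been carried over to fractional noise; see
\cite{ABP} for a recent account. When the drift is $\theta a(X_t)$, the
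estimator is strongly consistent as soon as the observed Fisher information
$I_t$ tends to infinity. Mishura \cite{M} proved that for a scalar equation
driven by a Wiener process this always happens, unless $a$ vanishes. Her proof
uses the scale function and the integral test of \cite{MU}. It is therefore
tied to Markov processes on the line, and it gives no rate. For noise with
memory, the likelihood results known to us concern special drifts: constant
\cite{MRS}, linear \cite{KL,CK}, dissipative \cite{LNT}, or subject to the
small ball condition of Tudor and Viens \cite{TV}, which is verified there for
classes of strongly monotone or asymptotically linear functions. In the
general fractional model of \cite[Proposition 1]{KMM}, the divergence of $I_t$
is a hypothesis.

We show that recurrence of the \emph{noise} makes this hypothesis unnecessary,
whatever the behavior of the solution, and that it also dictates a rate. Let
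$w(t)$ be the expected number of unit cubes that the noise visits at integer
times up to $t$. If $w(t)=o(t)$, then for every nonzero drift, every
$\theta\ne0$ and every nonexplosive solution,
\[
\liminf_{t\to\infty}\frac{\theta^2I_t}{\log(t/w(t))}\ge2\quad\text{a.s.}
\]
No smoothness, growth, ergodicity or uniqueness condition is imposed beyond
the existence of the likelihood. The constant $2$ cannot be increased. As far
as we know, the bound is new even in the model of \cite{M}.

The proof draws on three known ideas. Passing to the driftless law while the
information stays bounded is the standard device in criteria of absolute
continuity \cite[Chapter IV]{JS}, and a reduction to the driftless law is also
used in \cite{TV}. Bounding the number of prediction errors by a Hilbert norm
is familiar from the perceptron theorem \cite{N}. The link between the range
of a process and the probability of few returns goes back to Kesten, Spitzer
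and Whitman \cite{S}; it appears in infinite ergodic theory \cite{A} and in
persistence problems \cite{AGP,Mo}. What joins them here is
Lemma~\ref{predict}: under nondeterministic Gaussian noise, no nonconstant
function of the path can be predicted during most of its returns.

Section 2 describes the model. Section 3 contains the bound for the
information and the consistency theorem. In Section 4 we show that for
fractional noise the word ``always'' is justified precisely when $Hd\le1$.
Section 5 exhibits models in which the information grows slowest.

\section{Preliminaries}

Let $G=\{G_t,t\in\R\}$ be a continuous centered Gaussian process in $\R^d$
with stationary increments and $G_0=0$. Put $\sigma^2(t)=E|G_t|^2$. Two
conditions on the noise are assumed throughout.

\begin{itemize}
\item[$(A)$] Canonical representation: $G_t=\int_0^tK(t,s)dW_s$ for $t\ge0$,
where $K$ is a nonrandom matrix kernel, $W$ is a finite-dimensional Wiener
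process, and for each $t$ the families $\{G_s,0\le s\le t\}$ and
$\{W_s,0\le s\le t\}$ span the same closed linear space.
\item[$(B)$] Nondeterminism: for every $t>0$ the matrices
$\Cov(G_t\mid G_s,s\le0)$ and $\Cov(G_{-t}\mid G_s,s\ge0)$ are nonsingular.
\end{itemize}

Condition $(A)$ is the one used to write down the likelihood. It holds for
fractional Brownian motion with any Hurst index $H\in(0,1)$, and for its sum
with an independent Wiener process \cite[Theorem 2.4]{CCK}. Fractional
Brownian motion satisfies $(B)$ by its moving average representation
\cite{MV} and time reversal, and $(B)$ survives the addition of an independent
Gaussian noise.

Let $w(t)$ be the expected number of cubes $z+[0,1)^d$, $z\in\mathbb Z^d$,
that contain some $G_k$ with integer $k\in[0,t]$. We call the noise
\emph{recurrent} if $w(t)=o(t)$, and we write
\[
\Lambda(t)=\log\frac{t}{w(t)} .
\]

For a locally square integrable $q$ put $Kq(t)=\int_0^tK(t,s)q_sds$. By the
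Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|Kq(t)-Kq(s)|\le\sigma(t-s)\|q\|_{L^2[0,t]},\qquad 0\le s\le t .
\end{equation}
By $(A)$, $W_t$ is a limit of linear combinations of the $G_s$,
$0\le s\le t$. The same combinations of the values $Kq(s)$ converge to
$\int_0^tq_sds$. Thus $Kq$ determines $q$ in a measurable and nonanticipating
way.

Let $a:\R^d\to\R^d$ be a Borel function. We call it \emph{nonzero} if it does
not vanish almost everywhere. For a continuous path $y$ put
$A_t(y)=\int_0^ta(y_s)ds$. If $a(y_\cdot)$ is integrable on $[0,t]$ and
$A(y)=KQ$ there with $Q=Q(y)\in L^2[0,t]$, put
\[
I_t(y)=\int_0^t|Q_s|^2ds .
\]
Otherwise put $I_t(y)=\infty$. So $I_t(y)$ is the squared Cameron--Martin norm
of $A(y)$ on $[0,t]$. If $G=W$, then $Q_s=a(y_s)$.

We observe a weak solution of
\begin{equation}\label{SDE}
X_t=x_0+\theta\int_0^ta(X_s)ds+G_t,\qquad 0\le t<\zeta .
\end{equation}
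This means that $W$ is a Wiener process in some filtration,
$\zeta\in(0,\infty]$ is a stopping time, and $X$ is continuous and adapted on
$[0,\zeta)$. The parameter $\theta\in\R$ is unknown. We write $I_t=I_t(X)$ and
require only that, almost surely,
\begin{itemize}
\item[$(C)$] $I_t<\infty$ for $t<\zeta$, and $I_{\zeta-}=\infty$ if
$\zeta<\infty$.
\end{itemize}
The first part says that the likelihood is defined. By \eqref{CS}, the second
part is automatic if $\zeta$ is the explosion time. We put $I_t=\infty$ for
$t\ge\zeta$.

Let $Y=x_0+G$ be the driftless process. The process
$Z_t=W_t+\theta\int_0^tQ_sds$ is recovered from $X-x_0$ by the operation that
recovers $W$ from $G$. By the Girsanov theorem, localized as in the proof of
Lemma~\ref{transfer}, the law of $X|_{[0,t]}$ on $\{t<\zeta\}$ has the density
\begin{equation}\label{lik}
1\{I_t<\infty\}\exp\Big\{\theta\int_0^tQ_s\cdot dZ_s-\frac{\theta^2}2I_t\Big\}
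\end{equation}
with respect to the law of $Y|_{[0,t]}$. As soon as $I_t>0$, the maximum
likelihood estimator is
\begin{equation}\label{MLE}
\hat\theta_t=\frac1{I_t}\int_0^tQ_s\cdot dZ_s=\theta+\frac{M_t}{I_t},
\qquad M_t=\int_0^tQ_s\cdot dW_s,\quad \langle M\rangle_t=I_t .
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to
line.

\section{Growth of the information and strong consistency for an arbitrary
drift}

We first compare $X$ with $Y$ on the event that little information has been
collected.

\begin{lemma}\label{transfer}
For $T,L,r>0$ and every Borel set $\Gamma$ of paths on $[0,T]$,
\[
P(X\in\Gamma,\ I_T\le L)\le
e^{\theta^2L/2+|\theta|r}P(Y\in\Gamma,\ I_T(Y)\le L)+2e^{-r^2/(2L)} .
\]
In particular, $P(Y\in\Gamma)=0$ implies $P(X\in\Gamma,\ T<\zeta)=0$.
\end{lemma}

\begin{proof}
Let $\tau=T\wedge\inf\{t:I_t\ge L+1\}$. Then $\tau<\zeta$ by $(C)$. Since
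$I_\tau$ is bounded, $d\widetilde P=\exp\{-\theta M_\tau-\theta^2I_\tau/2\}dP$
defines a probability under which $W+\theta\int_0^{\cdot\wedge\tau}Q_sds$ is a
Wiener process. Hence $\widetilde G=G+\theta K(Q1_{[0,\tau]})$ has the law of
$G$ under $\widetilde P$. On $\{I_T\le L\}$ we have $\tau=T$ and
$X=x_0+\widetilde G$ on $[0,T]$. If also $|M_\tau|\le r$, then
$dP/d\widetilde P\le e^{\theta^2L/2+|\theta|r}$. By the exponential martingale
inequality, $P(|M_\tau|>r,\ I_\tau\le L)\le2e^{-r^2/(2L)}$. For the last
assertion let $r\to\infty$ and then $L\to\infty$.
\end{proof}

The next three lemmas concern $Y$ only. In them we suppose that $a$ is
\emph{not a.e.\ constant}. Let $\mathcal C=C([0,1];\R^d)$ with the uniform
norm $\|\cdot\|$. For integer $k\ge0$ put
\[
Y^k=(Y_{k+s})_{0\le s\le1},\qquad \mathcal G_k=\sigma(G_u,-\infty<u\le k).
\]
Let $R_s=G_s-E(G_s\mid\mathcal G_0)$, $0\le s\le1$; this is a centered
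Gaussian element of $\mathcal C$. By stationarity of increments, the
conditional law of $Y^k$ given $\mathcal G_k$ is a translate of the law of
$R$.

The vector $V=(R_{1/2},R_1)\in\R^{2d}$ has nonsingular covariance. Indeed,
$\Cov(R_{1/2})$ is nonsingular by $(B)$, and
$\Cov(R_1\mid R_{1/2})\ge\Cov(G_1\mid G_u,u\le\frac12)=\Cov(R_{1/2})$. For
$\eta\in\R^{2d}$ the function
\[
h_\eta(s)=E\big[R_s\,(\eta\cdot V)\big]
\]
belongs to the Cameron--Martin space of $R$, and
$(h_\eta(\frac12),h_\eta(1))=\Cov(V)\eta$. By continuity,
$\eta\mapsto(h_\eta(s),h_\eta(u))$ is a linear bijection of $\R^{2d}$ for all
$(s,u)$ in a neighborhood $\mathcal U$ of $(\frac12,1)$ in $[0,1]^2$.

Enumerate the functions $h_\eta$ with rational $\eta$ as $h^1,h^2,\dots$. For
integer $\ell\ge1$ let $E_\ell$ be the set of $y\in\mathcal C$ such that
$|y_0|\le\ell$ and, for some $j\le\ell$,
\begin{equation}\label{good}
\|A(y+h^j)-A(y)\|>2/\ell\quad\text{and}\quad\|A(y-h^j)-A(y)\|>2/\ell .
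\end{equation}
Here and below a norm that involves an undefined integral $A(\cdot)$ equals
$\infty$. The sets $E_\ell$ increase; let $E_\infty$ be their union.

\begin{lemma}\label{full}
For every $z\in\mathcal C$, we have $x+z\in E_\infty$ for almost all
$x\in\R^d$.
\end{lemma}

\begin{proof}
Put $\delta(x,x')=1\wedge|a(x+x')-a(x)|$ and
\[
\Phi(y,\eta)=\iint_{\mathcal U}\delta(y_s,h_\eta(s))\,
\delta(y_u,-h_\eta(u))\,ds\,du .
\]
If $y\notin E_\infty$, then for every rational $\eta$ one of the two factors
vanishes a.e., so $\Phi(y,\eta)=0$. Let $S$ be a bounded Borel set of points
$x$ with $x+z\notin E_\infty$. Translation of a Borel function is continuous
in measure on bounded sets. Hence $\eta\mapsto\int_S\Phi(x+z,\eta)dx$ is
continuous, and so it vanishes for all $\eta$.

On the other hand, since $a$ is not a.e.\ constant, $\delta(x,\cdot)>0$ on a
set of positive measure for every $x$. By the choice of $\mathcal U$ this
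gives $\int\Phi(y,\eta)d\eta>0$ for every $y$. By the Fubini theorem, $S$ has
measure zero.
\end{proof}

Fix $\ell$ and put $v_k=1\{Y^k\in E_\ell\}$. We think of $v_k=1$ as a return.
Many returns force large information.

\begin{lemma}\label{predict}
There are $\lambda,C>0$, depending on $\ell$, such that for all integers
$T,N\ge1$ and all $L>0$,
\[
P\Big(\sum_{k=1}^Tv_k>N,\ I_{T+1}(Y)\le L\Big)\le e^{CL-\lambda N}.
\]
\end{lemma}

\begin{proof}
In this proof $I$ and $Q$ are computed from $Y$. If $I_k<\infty$, put
\[
p_k(s)=K(Q1_{[0,k]})(k+s)-K(Q1_{[0,k]})(k),\qquad0\le s\le1,
\]
and otherwise put $p_k=0$. This is a $\mathcal G_k$-measurable forecast of
$A(Y^k)$. Let $e_k=1\{\|A(Y^k)-p_k\|>1/\ell\}$ indicate an error of this
forecast. If $I_{k+1}<\infty$, then \eqref{CS} with $q=Q1_{(k,k+1]}$ gives
\[
\|A(Y^k)-p_k\|^2\le\sigma_*^2(I_{k+1}-I_k),\qquad
\sigma_*=\max_{0\le s\le1}\sigma(s).
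\]
Consequently,
\begin{equation}\label{errors}
\sum_{k=1}^Te_k\le\ell^2\sigma_*^2I_{T+1}.
\end{equation}

Now condition on $\mathcal G_k$, and let $\gamma$ be the conditional law of
$Y^k$. Put $D=\{y:\|A(y)-p_k\|>1/\ell\}$, and let $S_j$ consist of those
$y\notin D$ that satisfy \eqref{good}. By the triangle inequality, both
$S_j+h^j$ and $S_j-h^j$ lie in $D$. Let $n_j$ be the Cameron--Martin norm of
$h^j$ relative to $R$. In the Cameron--Martin formula, the densities for the
two opposite shifts have the form $e^{\pm\xi-n_j^2/2}$, with the same $\xi$.
Since $\cosh\xi\ge1$,
\[
2\gamma(D)\ge\gamma(S_j+h^j)+\gamma(S_j-h^j)\ge2e^{-n_j^2/2}\gamma(S_j).
\]
As $E_\ell\subset D\cup S_1\cup\dots\cup S_\ell$, we obtain
\[
E(v_k\mid\mathcal G_k)\le C_\ell E(e_k\mid\mathcal G_k),\qquad
C_\ell=1+\sum_{j\le\ell}e^{n_j^2/2}.
\]
Choose $\lambda>0$ with $(e^\lambda-1)C_\ell=1-e^{-1}$. Because $v_k$ and
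$e_k$ take only the values $0$ and $1$,
\[
\exp\{\lambda v_k-e_k\}\le1+(e^\lambda-1)v_k-(1-e^{-1})e_k .
\]
The left side is $\mathcal G_{k+1}$-measurable and has conditional expectation
at most $1$ given $\mathcal G_k$. Hence
$E\exp\{\sum_{k=1}^T(\lambda v_k-e_k)\}\le1$. The Markov inequality and
\eqref{errors} finish the proof.
\end{proof}

Few returns are unlikely, to an extent measured by the range.

\begin{lemma}\label{returns}
We have $Y^1\in E_\infty$ a.s. There is $C$, depending on $\ell$, such that
for all integers $T,N\ge1$,
\[
P\Big(v_1=1,\ \sum_{k=1}^Tv_k\le N\Big)\le CN\frac{w(T)}T .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the image of $dx\otimes P$ under
$(x,\omega)\mapsto(x+G_s)_{s\ge0}$. This $\sigma$-finite measure is invariant
under time shifts. By the second half of $(B)$, the conditional law of $G_1$
given $(G_{1+s}-G_1)_{s\ge0}$ is Gaussian with a fixed nonsingular covariance.
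So the law of $(Y_{1+s})_{s\ge0}$ has a bounded density with respect to $\nu$.
Together with Lemma~\ref{full}, this proves the first assertion.

Regard $v_k$ as a function on the path space, and put
\[
B_j=\Big\{v_j=1,\ \sum_{k=j}^{j+T-1}v_k\le N\Big\},\qquad0\le j<T .
\]
It remains to bound $\nu(B_0)$. All the $B_j$ have the same measure. On $B_j$
the index $j$ is one of the last $N$ returns among $0,\dots,T-1$, so at most
$N$ of these events occur together. Moreover, $v_j=1$ requires
$|x+G_j|\le\ell$, so $-x$ lies within distance $\ell$ of a visited cube.
Therefore
\[
T\nu(B_0)\le N\nu\Big(\bigcup_{j<T}\{v_j=1\}\Big)\le N(2\ell+1)^dw(T).
\qedhere
\]
\end{proof}

\begin{theorem}\label{info}
Let the noise be recurrent, let $a$ be nonzero, and let $X$ be any solution
of \eqref{SDE} satisfying $(C)$. Then $I_{\zeta-}=\infty$ a.s., and
\begin{equation}\label{inforate}
\liminf_{t\to\infty}\frac{I_t}{\Lambda(t)}\ge\frac2{\theta^2}
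\quad\text{a.s. on }\{\zeta=\infty\},
\end{equation}
where the right side is $\infty$ for $\theta=0$.
\end{theorem}

\begin{proof}
Since $\Lambda(t)\to\infty$ and $(C)$ covers the event $\{\zeta<\infty\}$,
only \eqref{inforate} needs proof.

Suppose first that $a$ is not a.e.\ constant. Fix $\varepsilon>0$ and $\ell$.
Put $\alpha=\theta^2/2+(|\theta|+1)\varepsilon$, and let $T_n$ be the least
integer $T\ge1$ with $\Lambda(T)\ge\alpha n$. Lemmas~\ref{predict}
and~\ref{returns} with $L=n$ and $N=n^2$ give
\[
P(Y^1\in E_\ell,\ I_{T_n+1}(Y)\le n)\le Cn^2e^{-\alpha n}+e^{Cn-\lambda n^2}.
\]
Write $X^1=(X_{1+s})_{0\le s\le1}$. By Lemma~\ref{transfer} with
$r=\varepsilon n$,
\[
P(X^1\in E_\ell,\ I_{T_n+1}\le n)\le
Cn^2e^{-\varepsilon n}+e^{Cn-\lambda n^2}+2e^{-\varepsilon^2n/2},
\]
which is summable in $n$. By Lemmas~\ref{returns} and~\ref{transfer}, a.s.\ on
$\{\zeta=\infty\}$ the path $X^1$ lies in some $E_\ell$. So the
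Borel--Cantelli lemma shows that, a.s.\ on this event, $I_{T_n+1}>n$ for all
large $n$. Given a large $t$, take $T=\lfloor t\rfloor-1$ and
$n=\lfloor\Lambda(T)/\alpha\rfloor$. Then $T_n\le T$, whence $I_t>n$. Since
$w$ is nondecreasing, $\Lambda(T)\ge\Lambda(t)-o(1)$. Thus the lower limit in
\eqref{inforate} is at least $1/\alpha$, and we let $\varepsilon\downarrow0$.

Now let $a=a_0\ne0$ a.e. By $(B)$, $Y_s$ has a density for $s>0$, so $Y$
spends no time in a null set. By Lemma~\ref{transfer}, $A_t(X)=a_0t$ a.s.\ on
$\{\zeta=\infty\}$, and \eqref{CS} gives $I_T\ge|a_0|^2T^2/\sigma^2(T)$.

To bound $\sigma(T)$, follow $G_0,\dots,G_T$, and on entering a cube skip to
the last visit to that cube. Each cube is used at most once, and each skip has
length at most $\sqrt d$. Treating separately the steps $G_{k+1}-G_k$ longer
than $r$, we get
\[
E|G_T|\le(r+\sqrt d)\,w(T)+T\sigma^2(1)/r .
\]
Take $r=(T/w(T))^{1/2}$. As $G_T$ is Gaussian,
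$\sigma^2(T)\le C(E|G_T|)^2\le CTw(T)$ for large $T$. Hence
$I_T\ge ce^{\Lambda(T)}$, which is stronger than \eqref{inforate}.
\end{proof}

We arrive at our main theorem.

\begin{theorem}\label{main}
Let the noise satisfy $(A)$ and $(B)$ and be recurrent. Let $a$ be a nonzero
Borel function, $\theta\in\R$, and let $X$ be any solution of \eqref{SDE}
satisfying $(C)$. Then $\hat\theta_t\to\theta$ a.s.\ as $t\uparrow\zeta$.
Moreover,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\Big(\frac{\Lambda(t)}{\log\log\Lambda(t)}\Big)^{1/2}
|\hat\theta_t-\theta|\le|\theta|\quad\text{a.s. on }\{\zeta=\infty\}.
\end{equation}
\end{theorem}

\begin{proof}
The local martingale $M$ in \eqref{MLE} is a Wiener process run with the
continuous clock $I$, and $I_{\zeta-}=\infty$ by Theorem~\ref{info}. The law
of the iterated logarithm gives
\begin{equation}\label{LIL}
\limsup_{t\uparrow\zeta}\Big(\frac{I_t}{2\log\log I_t}\Big)^{1/2}
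|\hat\theta_t-\theta|=1\quad\text{a.s.}
\end{equation}
This implies consistency. Since $x/\log\log x$ increases for large $x$,
\eqref{LIL} and \eqref{inforate} imply \eqref{rate}.
\end{proof}

On the line, the only possible obstruction is a random linear trend in the
noise.

\begin{corollary}\label{line}
Let $d=1$. If $\sigma(t)=o(t)$, the conclusions of Theorem~\ref{main} hold for
every nonzero $a$. Otherwise no consistent estimator exists for $a\equiv1$.
\end{corollary}

\begin{proof}
By the ergodic theorem, $G_n/n$ converges a.s.\ and in $L^2$ to some $\xi$,
and $\sigma^2(t)/t^2\to E\xi^2$. If $\xi=0$, then
$\max_{k\le n}|G_k|=o(n)$ a.s., and $w(n)=o(n)$ by bounded convergence.

Let $E\xi^2>0$. For each $s$, the variable $\xi$ is also the $L^2$ limit of
$(G_{n+s}-G_s)/n$. So $t\mapsto E\xi G_t$ is additive and continuous, and it
equals $tE\xi^2$. Hence $t\mapsto t$ belongs to the Cameron--Martin space of
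$G$ on $[0,\infty)$, and the laws of $x_0+\theta t+G_t$, $t\ge0$, are
equivalent for all $\theta$.
\end{proof}

\begin{remark}
Consider the model of \cite{M}, that is, a global solution of
$dX_t=\theta a(X_t)dt+b(X_t)dW_t$ on the line, where $b$ has no zeros and
$b^{-2}$ and $a^2b^{-4}$ are locally integrable. In the clock
$\langle X\rangle$ it becomes \eqref{SDE} with Brownian noise, drift $a/b^2$
and $\zeta=\langle X\rangle_\infty$. The information and the estimator are
unchanged. The second part of $(C)$ holds. Indeed, if $\zeta$ and $I_{\zeta-}$
were both finite, then by the Girsanov theorem the time-changed path would
have bounded range and bounded local time. The integral of $b^{-2}$ along it,
which is the total original time, would be finite. So Theorem~\ref{main}
contains the continuous-time theorem of \cite{M}. Since $w(t)\le C\sqrt t$, we
get in addition $\theta^2I_t\ge(1-o(1))\log\langle X\rangle_t$ when
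$\theta\ne0$ and $\langle X\rangle_\infty=\infty$.
\end{remark}

\section{Fractional noise and the critical dimension}

From now on the coordinates of $G$ are independent fractional Brownian motions
with index $H\in(0,1)$. Put $\beta=H-\frac12$ and $g_s=a(y_s)$. Then $Q=g$ for
$H=\frac12$, and otherwise (see \cite{NO} or \cite[Section 3]{TV})
\begin{equation}\label{Q}
Q_s=\begin{cases}
\displaystyle c_Hs^\beta\int_0^s\frac{u^{-\beta}g_u}{(s-u)^{1+\beta}}\,du,
& H<\frac12,\\[3mm]
\displaystyle c'_Hs^{-\beta}g_s+
c''_Hs^\beta\int_0^s\frac{u^{-\beta}(g_s-g_u)}{(s-u)^{1+\beta}}\,du,
& H>\frac12,
\end{cases}
\end{equation}
with real constants depending only on $H$. Thus $(C)$ holds up to the
explosion time if $H\le\frac12$ and $a$ is locally bounded, or if $H>\frac12$
and $a$ is locally H\"older of order greater than $1-\frac1{2H}$.

We need an estimate of the range. In the critical case $Hd=1$ it is a
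quantitative relative of the polarity of points, for which see \cite{HLX}.

\begin{lemma}\label{range}
For $t\ge2$ we have $w(t)\le Ct^{Hd}$. If $Hd=1$, then $w(t)\le Ct/\log t$.
\end{lemma}

\begin{proof}
The first bound follows by scaling from
$w(t)\le E(2+2\sup_{0\le s\le t}|G_s|)^d$.

Let $Hd=1$, so that $H\le\frac12$, and let $T\ge2$ be an integer. By
\cite{MV},
$G_t=c\int_\R\big((t-u)_+^\beta-(-u)_+^\beta\big)dB_u$ with a two-sided Wiener
process $B$. Let $\mathcal B_k$ be generated by the increments of $B$ before
$k$. Write $G_{k+j}-G_k=m_{k,j}+r_{k,j}$, where the terms are the integrals
over $(-\infty,k]$ and over $(k,k+j]$. The coordinates of $r_{k,j}$ are
independent with variance $\kappa^2j^{2H}$, for some $\kappa>0$. Put
$\phi(x)=\exp\{-|x|^2/\kappa^2\}$ and
\[
S_k=\sum_{j=1}^Tj^{-1}\phi(j^{-H}m_{k,j}).
\]
Let $N_k$ be the number of $j\in\{1,\dots,T\}$ for which $G_{k+j}$ and $G_k$
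lie in the same cube. Bounding the density of $r_{k,j}$ from below and using
$Hd=1$, we get $E(N_k\mid\mathcal B_k)\ge cS_k$.

By scaling, $ES_k\ge c_1\log T$ with $c_1>0$. The kernels of the $m_{k,j}$ all
have one sign, and so do the kernels of the $r_{k,j}$. Hence, in each
coordinate and for $i\le j$,
\[
0\le\Cov(m_{k,i},m_{k,j})\le\tfrac12\big(i^{2H}+j^{2H}-(j-i)^{2H}\big)
\le i^{2H}.
\]
If jointly Gaussian vectors $U,U'$ have cross-covariance $\rho\,\mathrm{Id}$,
then Gaussian interpolation gives
$|\Cov(\phi(U),\phi(U'))|\le|\rho|\sup|\nabla\phi|^2$. Therefore
\[
\Var S_k\le C\sum_{i\le j\le T}\frac1{ij}\Big(\frac ij\Big)^H\le C\log T,
\]
and the event $F_k=\{S_k\ge\frac12c_1\log T\}$ satisfies
$P(F_k^c)\le C/\log T$.

Let $f_k$ indicate that the cube of $G_k$ contains none of
$G_0,\dots,G_{k-1}$. Both $f_k$ and $F_k$ are $\mathcal B_k$-measurable.
Different indices with $f_k=1$ correspond to different cubes, so
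$\sum_{k=0}^Tf_kN_k\le2T$. Taking expectations gives
$c\log T\sum_{k=0}^TE(f_k1_{F_k})\le2T$. Hence
\[
w(T)\le\sum_{k=0}^T\big(E(f_k1_{F_k})+P(F_k^c)\big)\le CT/\log T .\qedhere
\]
\end{proof}

\begin{theorem}\label{fbm}
(1) Let $Hd\le1$. For every nonzero $a$, every $\theta$ and every solution
satisfying $(C)$, the estimator $\hat\theta_t$ is strongly consistent. The
bounds \eqref{inforate} and \eqref{rate} hold with $\Lambda$ replaced by
\[
\Lambda_H(t)=\begin{cases}(1-Hd)\log t,&Hd<1,\\ \log\log t,&Hd=1.\end{cases}
\]

(2) Let $Hd>1$, and let $a$ be Lipschitz with compact support. Then no
estimator is consistent, even in probability, at two different values of
$\theta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{range}, $\Lambda\ge\Lambda_H-C$, so (1) follows from
Theorems~\ref{info} and~\ref{main}.

For (2), let $a$ vanish outside the ball $\{|x|\le r\}$. For large $k$, the
probability that $Y$ meets this ball during $[k,k+1]$ is at most
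\[
P(|Y_k|\le r+\log k)+P\Big(\sup_{0\le s\le1}|G_s|>\log k\Big)
\le C\frac{\log^dk}{k^{Hd}}+Ce^{-c\log^2k}.
\]
This is summable, so a.s.\ $a(Y_s)=0$ for all large $s$. Then \eqref{Q} gives
$Q_s(Y)=O(1/s)$, and $I_\infty(Y)<\infty$ a.s.

Let $P_\theta$ be the law of the whole path of $X$. Under $P_0$ the density
\eqref{lik} has a strictly positive limit, which is the density of the
absolutely continuous part of $P_\theta$. Hence $P_0\ll P_\theta$ for every
$\theta$. An estimator that is consistent at $\theta$ therefore tends to
$\theta$ in $P_0$-probability, and this can happen for at most one $\theta$.
\end{proof}

\begin{remark}
Let $d=1$ and $H>\frac12$, and consider a global pathwise solution of
$dX_t=\theta a(X_t)dt+b(X_t)dG_t$ with locally Lipschitz $a$ and positive
$b\in C^1$. The map $x\mapsto\int_0^xdu/b(u)$ turns it into a solution of
\eqref{SDE}. The new drift is $a/b$ in the new variable, extended by zero
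outside the image of the map. So for such homogeneous coefficients with
nonzero $a$, the hypothesis $I_\infty=\infty$, which is condition $(B_3)$ of
\cite{KMM}, always holds. In particular, the sequential likelihood procedure
of that paper always terminates.
\end{remark}

\section{Some slowest models}

We finish with three models that show how little room there is for
improvement. In each of them the drift pushes the process away from the region
where the drift itself is large. We take $x_0=0$.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] Let $H=\frac12$, $d=1$, $a(x)=x/(1+x^2)$ and $\theta=1$. Then
$I_t/\log t\to1$ a.s.
\item[(ii)] Let $H=\frac12$, $d=2$, $a(x)=\nabla\log\log(3+|x|^2)$ and
$\theta=1$. Then $I_t/\log\log t\to2$ a.s.
\item[(iii)] Let $H\in(0,1)$, $d\ge1$ and
$a(x)=\big((1+x_1^+)^{1-1/H},0,\dots,0\big)$. For every sufficiently large
$\theta$ there are $C,\delta>0$ such that for all $t\ge2$ we have
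$EI_t\le C\log t$, and every estimator based on $X|_{[0,t]}$ errs by at least
$\delta/\sqrt{\log t}$ with probability at least $\frac14$ at one of the
parameter values $\theta$ and $\theta+2\delta/\sqrt{\log t}$.
\end{itemize}
In cases (i) and (ii), both bounds of Theorem~\ref{fbm}(1) are equalities.
\end{theorem}

\begin{proof}
In (i) and (ii) we have $a=\nabla\psi/\psi$, where $\psi(x)=(1+x^2)^{1/2}$ and
$\psi(x)=\log(3+|x|^2)$, respectively. In both cases $\Delta\psi\ge0$. Since
$I_t\to\infty$, the It\^o formula gives
\[
\log\frac{\psi(X_t)}{\psi(0)}=M_t+\frac12I_t+
\frac12\int_0^t\frac{\Delta\psi}{\psi}(X_s)ds\ge\Big(\frac12-o(1)\Big)I_t .
\]
Also $0\le x\cdot a(x)\le2$, so $|X_t|^2$ is a submartingale with mean at most
$Ct$. Doob's inequality along $t=2^n$ and the Borel--Cantelli lemma give
$|X_t|^2\le t^{1+o(1)}$ a.s. This bounds the upper limits in (i) and (ii) by
$1$ and $2$. The lower limits come from Theorem~\ref{fbm}, and equality in the
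bound for the estimator follows from \eqref{LIL}.

In (iii) only the first coordinate matters, so let $d=1$. The function $a$ is
positive, bounded, nonincreasing and Lipschitz. Put $U_s=(1+X_s^+)^{-1/H}$,
and write $\|\cdot\|_p$ for the norm in $L^p(P)$. We claim that for large
$\theta$,
\begin{equation}\label{U}
\|U_s\|_4\le C/s,\qquad s>0 .
\end{equation}

Since $U_s\le1$, we may fix $s\ge4$. For $1\le r\le s$ put
$D_r=\sup_{s-r\le u\le s}|G_s-G_u|$. The drift is positive, so
$X_u\le X_s+D_r$ on $[s-r,s]$. Therefore
\[
X_s\ge X_{s-r}-D_r+\theta r\,a(X_s+D_r).
\]
It follows that for $\mu>0$ and $\theta>(2+\mu)^{1/H}$ the three inequalities
\begin{equation}\label{three}
X_s\le r^H,\qquad X_{s-r}\ge-r^H,\qquad D_r\le\mu r^H
\end{equation}
cannot hold together, for they would imply $2+\mu\ge\theta(2+\mu)^{1-1/H}$.

The second inequality rarely fails. Suppose that $X_u<-z$, where $z\ge1$. Since
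the last zero of $X$ before $u$, the drift has been equal to $\theta\ge1$. By
time reversal of the increments, scaling and the Markov inequality, for every
$p>0$,
\begin{equation}\label{neg}
\begin{split}
P(X_u<-z)&\le P\Big(\sup_{v\ge0}(G_v-v)>z\Big)\\
&\le\sum_{j\ge0}P\Big(\sup_{0\le v\le2^{j+1}z}G_v>2^jz\Big)\le C_pz^{-p},
\end{split}
\end{equation}
uniformly in $u$.

The third inequality rarely fails on many scales at once. Put $r_j=2^{-j}s$
and $\xi_j=r_j^{-H}D_{r_j}$, and let $n\ge1$ satisfy $2^n\le\sqrt s$. The sum
$\sum_{j<n}\xi_j$ has mean $nE\xi_0$, where $E\xi_0$ does not depend on $s$. It
is the supremum of the centered Gaussian variables
\[
\sum_{j<n}\pm\,r_j^{-H}(G_s-G_{s-u_j}),\qquad0\le u_j\le r_j .
\]
By the covariance formula of fractional Brownian motion, the terms with
indices $i$ and $j$ have covariance at most $C2^{-|i-j|\min(H,1-H)}$ in
absolute value. So all these variables have variance at most $Cn$. By Gaussian
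concentration we can fix $\mu$, depending only on $H$, such that
\[
P(\xi_j>\mu\text{ for all }j<n)\le\exp\{-c(\mu-E\xi_0)^2n\}\le2^{-8n}.
\]

Let $\theta>(2+\mu)^{1/H}$. If $sU_s\ge2^n$, then $X_s\le r_j^H$ for all
$j<n$. Apply \eqref{three} on these scales, and \eqref{neg} with
$z=r_j^H\ge s^{H/2}$ and a large $p$. We obtain
\[
P(sU_s\ge2^n)\le2^{-8n}+Cs^{-4}\le C2^{-8n}.
\]
For the largest admissible $n$ this is at most $Cs^{-4}$, while always
$sU_s\le s$. Hence $E(sU_s)^4\le C$, which is \eqref{U}.

Put $g_s=a(X_s)=U_s^{1-H}$. By \eqref{U}, $\|g_s\|_4\le Cs^{H-1}$. Then
\eqref{SDE} gives $\|X_s-X_u\|_4\le C(s-u)^H$ for $s/2\le u\le s$. Since
$|g_s-g_u|\le C(U_s+U_u)|X_s-X_u|$, we get
\[
\|g_s-g_u\|_2\le\begin{cases}Cs^{-1}(s-u)^H,&s/2\le u\le s,\\
Cu^{H-1},&0<u<s/2.\end{cases}
\]
Insert these bounds into \eqref{Q} and use the Minkowski inequality. For
$H<\frac12$,
\[
\|Q_s\|_2\le Cs^\beta\int_0^s(s-u)^{-1-\beta}u^{-1/2}du=Cs^{-1/2}.
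\]
For $H=\frac12$ the same bound is immediate. For $H>\frac12$,
\[
\|Q_s\|_2\le Cs^{-1/2}+\frac Cs\int_0^{s/2}u^{-1/2}du
+\frac Cs\int_{s/2}^s(s-u)^{-1/2}du\le Cs^{-1/2}.
\]
On $[0,1]$, the bounds $|g_s|\le1$ and $\|g_s-g_u\|_2\le C(s-u)^H$ give
$\|Q_s\|_2\le C(1+s^{-\beta})$, which is square integrable. Thus
$EI_t\le C\log t$ for $t\ge2$.

By \eqref{lik}, the relative entropy of $P_\theta$ with respect to
$P_{\theta'}$ on $[0,t]$ equals $\frac12(\theta-\theta')^2E_\theta I_t$. For
$\theta'=\theta+2\delta/\sqrt{\log t}$ and a small $\delta$, it is at most
$\frac12$. By Pinsker's inequality the total variation distance is then at
most $\frac12$, so the two error probabilities add up to at least $\frac12$.
\end{proof}

Thus for $Hd<1$ the slowest possible order of growth of the information is
exactly $\log t$. We do not know the best constant for $H\ne\frac12$, nor
whether the order $\log\log t$ is attained for $H=1/d$ with $d\ge3$.

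\end{document}
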